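# Optimal Worst-Case Rates of Deterministic Proximal Point Methods for Convex Minimization in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a hybrid proximal point algorithm can gain over the plain one in worst-case function value. We consider deterministic methods that minimize a proper convex lower semi-continuous function, with a minimizer within distance $D$ of the starting point, by $N$ resolvent evaluations whose step sizes sum to at most $\Lambda$. In the worst case over all Hadamard spaces, the least possible error is exactly $D^2/(4\Lambda)$, and the plain algorithm attains it. In the worst case over Hadamard manifolds with sectional curvature at least $-\kappa^2$, $\kappa>0$, it is
$$\frac{D^2}{\Lambda}\min\Big\{1,\frac{1+\kappa D}{N}\Big\}$$
up to absolute constants. An inertial algorithm attains this rate, and the lower bound holds in real hyperbolic space of dimension at least $2N+3$. In that space, for $N\ge 1+\kappa D$, we also obtain a lower bound of order $(1+\kappa D)LD^2/N^2$ for deterministic gradient methods on $L$-smooth convex functions.

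**Mathematics Subject Classification (2020):** 47J25; 90C25; 90C60; 53C23

**Keywords:** Proximal point algorithms; Hybrid algorithms; Hadamard space; Hyperbolic space; Acceleration; Oracle complexity

## 1 Introduction

Let $(X,d)$ be a complete metric space in which any two points are the ends of an isometrically embedded interval, called a geodesic. It is a Hadamard space if $r\mapsto d^2(c(r),z)-r^2$ is convex for every unit-speed geodesic $c$ and every $z\in X$. Examples are Hilbert spaces, finite metric trees and Hadamard manifolds, that is, complete simply connected Riemannian manifolds of nonpositive sectional curvature. A function on $X$ is convex if it is convex along geodesics.

Using the quasi-linearization of Berg and Nikolaev [4], Ahmadi Kakavandi and Amini [1] defined the subdifferential of a proper convex lower semi-continuous function $f$ on $X$. Its resolvent is the proximal map [12]
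$$J_\lambda x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d^2(x,y)\Big\}.$$
Bačák [3] studied the proximal point algorithm $x_n=J_{\lambda_n}x_{n-1}$ in this setting. Ranjbar and Khatibzadeh [17] studied Mann and Halpern variants; see also [5]. Zhang and Wu [19] combined these into Mann–Halpern, Halpern–Mann and Ishikawa schemes for convex functions, with two resolvents in each iteration. Such constructions raise a basic question: can any way of combining resolvents minimize faster than the plain algorithm, and by how much?

The answer is known in Euclidean space. Take a constant step $\lambda$ and initial distance $D$ to a minimizer. The worst-case error of the plain algorithm is $D^2/(4\lambda N)$ [18]. Güler [9] accelerated this to order $D^2/(\lambda N^2)$, which is optimal in high dimension [11].

On manifolds with curvature at least $-\kappa^2$, the relevant geometric parameter is
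$$\zeta=1+\kappa D.$$
Accelerated rates with curvature-dependent constants were obtained in continuous time by Alimisis, Orvieto, Bécigneul and Lucchi [2], for gradient methods by Kim and Yang [13], and for proximal methods by Martínez-Rubio and Pokutta [14] and Zhou and Sugiyama [20]. Hamilton and Moitra [10] and Criscitiello and Boumal [7, 8] showed that negative curvature obstructs the acceleration of gradient methods. The closest earlier work is [8]. Its lower bound on the number of gradient calls *adds* a term of order $\zeta$, up to logarithms, to a term no larger than the Euclidean one. Its authors expect the true cost of curvature to be multiplicative.

We answer the question for all deterministic methods that use resolvents.

- With no lower bound on curvature, no method has a better worst-case guarantee than the plain algorithm, even by a constant factor (Theorem 3.1).
- On Hadamard manifolds with curvature at least $-\kappa^2$, an inertial algorithm that knows $\kappa D$ improves that guarantee by a factor of order $\max\{1,N/\zeta\}$ (Theorem 3.2).
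- This factor is optimal in hyperbolic space of dimension at least $2N+3$ (Theorem 3.3 and Corollary 3.4).

The last statement is the main result. It shows that, in high dimension and at high accuracy, curvature multiplies the required number of calls by a factor of order $\sqrt\zeta$. It also gives a multiplicative lower bound for smooth convex minimization by gradient methods (Corollary 3.5).

The idea is to place a strongly convex Euclidean quadratic on the boundary of hyperbolic space and extend it to a convex function inside. To advance a distance of order $D$ toward the minimizer, a method must then solve the Euclidean problem to a precision exponentially small in $\kappa D$. The extension and its resolvent (Lemmas 2.4 and 2.5) are the new ingredients. Lemmas 2.6 and 2.7 adapt Nemirovsky's Chebyshev and rotation arguments [15]. The upper bound in Theorem 3.1 carries over the Euclidean bound of [18]. Theorem 3.2 uses the coefficients of Chambolle and Dossal [6] and a discrete form of the energy in [2].

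## 2 Preliminary

Fix a Hadamard space $X$, a point $x_0\in X$ and $D>0$. A function is *admissible* if it is proper, convex and lower semi-continuous and has a minimizer $p$ with $d(x_0,p)\le D$. We put $J_0x=x$.

**Definition 2.1.** Let $N\ge1$ and $\Lambda\ge0$. An *$(N,\Lambda)$-method* is a deterministic rule that asks $N$ questions $(u_n,\lambda_n)\in X\times[0,\infty)$, with $\sum_n\lambda_n\le\Lambda$, and then outputs a point $\hat x\in X$. The answer to the $n$-th question consists of $J_{\lambda_n}u_n$ and $f(J_{\lambda_n}u_n)$. The questions and the output may depend in any way on $X,x_0,D$ and the earlier answers. We write
$$\operatorname{Err}(X,x_0)=\inf_{\text{methods}}\ \sup_{f\text{ admissible}}\big(f(\hat x)-\min f\big).$$
For smooth functions on a manifold, a *method with gradients* also receives $\nabla f(J_{\lambda_n}u_n)$.

Any finite number of iterations of a scheme in [19] forms such a method. An $(N,0)$-method with gradients is an arbitrary deterministic first-order method.

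**Lemma 2.2.** [1, 12] *If $f$ is admissible, $\lambda>0$ and $y=J_\lambda x$, then for all $z\in X$,*
$$d^2(y,z)+d^2(x,y)+2\lambda f(y)\le d^2(x,z)+2\lambda f(z).\tag{2.1}$$

**Lemma 2.3.** (Hessian comparison, [16]) *On a Hadamard manifold with sectional curvature at least $-\kappa^2$, the Hessian of $d^2(\cdot,p)$ at $x$ is at most $2(1+\kappa d(x,p))$ times the metric.*

We use the following model of hyperbolic space of curvature $-1$:
$$\mathbb H^{m+1}=\{(z,t):z\in\mathbb R^m,\ t\in\mathbb R\},\qquad ds^2=e^{2t}|dz|^2+dt^2.$$
This is the upper half-space with height $e^{-t}$. Put $o=(0,0)$. An orthogonal matrix $U$ acts as the isometry $(z,t)\mapsto(Uz,t)$, which fixes $o$. We write tangent vectors in the orthonormal frame $(e^{-t}\partial_z,\partial_t)$.

The geodesic equations are $t''=e^{2t}|z'|^2$ and $z''=-2t'z'$. A unit-speed geodesic with velocity $(v,\tau)=(e^tz',t')$ therefore satisfies
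$$|v|^2+\tau^2=1,\qquad t''=|v|^2,\qquad (e^t)''=e^t,\qquad (e^tz)''=e^tz.\tag{2.2}$$
If its initial velocity is $(v_0,\tau_0)$, the last two equations give $e^{t(r)}=e^{t(0)}(\cosh r+\tau_0\sinh r)$ and $e^{t(r)}(z(r)-z(0))=v_0\sinh r$. Hence
$$z(r)-z(0)=\frac{e^{-t(0)}v_0}{\coth r+\tau_0}\qquad(r>0).\tag{2.3}$$

**Lemma 2.4.** *Let $0<\mu\le1$, and let $A$ be a symmetric matrix with $\mu I\le A\le I$. For $B>0$ and $p=(\xi,t_*)\in\mathbb H^{m+1}$, define*
$$f(z,t)=B\Big[\log\big(1+e^{2t}\langle A(z-\xi),z-\xi\rangle\big)+\mu\log\cosh(t-t_*)\Big].\tag{2.4}$$
*Then:*

(1) *$f$ is smooth and $0\le\operatorname{Hess}f\le5B$, so $f$ is convex;*

(2) *$\min f=f(p)=0$, and $f(z,t)\ge\frac12B\mu\log\big(1+e^{2t_*}|z-\xi|^2\big)$.*

*Proof.* (1) Write $\langle x,y\rangle_A=\langle Ax,y\rangle$, with norm $|\cdot|_A$. Along a unit-speed geodesic put
$$w=e^t(z-\xi),\qquad a=|w|_A^2,\qquad b=\langle w,v\rangle_A,\qquad c=|v|_A^2,\qquad V=1+a.$$
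We have $w'=v+\tau w$, and $w''=w$ by (2.2). Thus $V'=2(b+\tau a)$ and $V''=2(|w'|_A^2+a)$. Using $1-\tau^2=|v|^2$, we obtain
$$\begin{aligned}
\tfrac12V^2(\log V)''&=(1+a)(|w'|_A^2+a)-2(b+\tau a)^2\\
&=|w'|_A^2+a+ac-2\tau ab+|v|^2a^2-2b^2\\
&=|v+\tau w|_A^2+|av-\tau w|_A^2+(|v|^2-c)aV+2(ac-b^2).
\end{aligned}$$
The last two terms are nonnegative, by $A\le I$ and the Cauchy–Schwarz inequality. The vectors in the first two terms add up to $Vv$, so those terms sum to at least $\frac12V^2c$. Therefore
$$(\log V)''\ge c\ge\mu|v|^2.$$
Also $|w'|_A\le|v|+|\tau|\sqrt a\le\sqrt V$, which gives $(\log V)''\le V''/V\le4$.

The function $\phi(t)=\log\cosh(t-t_*)$ satisfies $|\phi'|\le1$ and $0\le\phi''\le1$. Its second derivative along the geodesic is $\phi''\tau^2+\phi'|v|^2$, which lies in $[-|v|^2,1]$. Adding the estimates gives $0\le f''\le5B$.

(2) Clearly $f\ge0=f(p)$. Put $q=e^{t-t_*}$ and $\Delta=e^{t_*}|z-\xi|$, so that $|w|=q\Delta$. Then $V\ge1+\mu|w|^2\ge(1+|w|^2)^\mu$, and
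$$(1+|w|^2)\cosh(t-t_*)=(1+q^2\Delta^2)\frac{q+q^{-1}}2\ge\frac{q^{-1}+(1+\Delta^2)q}{2}\ge\sqrt{1+\Delta^2}.$$
Taking logarithms proves the claim. □

The next lemma shows that, in the variable $z$, the resolvent of $f$ is a Euclidean resolvent of $A$ with a controlled step.

**Lemma 2.5.** *Let $f$ be given by (2.4), let $\lambda\ge0$, and let $y=(z,t)=J_\lambda(\bar z,\bar t)$. There is a number $\gamma$ with $0\le\gamma\le2B\lambda e^{2B\mu\lambda}$ such that*
$$z=\bar z-\gamma g,\qquad\text{where}\quad g=A(z-\xi)=A(I+\gamma A)^{-1}(\bar z-\xi).$$
*Moreover, the $z$-component of $\nabla f(y)$ is a multiple of $g$.*

*Proof.* In the notation of the preceding proof,
$$\nabla f(y)=\Big(\frac{2B}{V}Aw,\ f_t\Big),\qquad f_t=B\Big(\frac{2a}V+\mu\phi'(t)\Big)\ge-B\mu.$$
This gives the last assertion. Let $r=\lambda|\nabla f(y)|$. Optimality of $y$ gives $(\bar z,\bar t)=\exp_y(\lambda\nabla f(y))$. If $r=0$, take $\gamma=0$. Otherwise (2.3) yields
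$$\bar z-z=\gamma A(z-\xi),\qquad\gamma=\frac{2B\lambda}{V\,(r\coth r+\lambda f_t)}.$$
The formulas for $z$ and $g$ follow.

If $f_t\ge0$, the denominator is at least $1$. If $f_t<0$, put $u=-\lambda f_t$, so that $0<u\le\min\{r,B\mu\lambda\}$. Since $r\coth r$ is increasing,
$$r\coth r-u\ge u\coth u-u=\frac{2u}{e^{2u}-1}\ge e^{-2u}\ge e^{-2B\mu\lambda}.$$
As $V\ge1$, the bound on $\gamma$ holds in both cases. □

**Lemma 2.6.** *Let $N\ge1$ and $0<\mu\le1/9$. There are a diagonal matrix $A_1$ of order $N+1$, with spectrum in $[\mu,1]$, and a unit vector $\eta$ such that*
$$|R(A_1)(I+A_1)^{-N}\eta|\ge e^{-3N\sqrt\mu}$$
*for every real polynomial $R$ with $\deg R\le N$ and $R(0)=1$.*

*Proof.* The map
$$\chi(\theta)=2\,\frac{1+\mu}{1-\mu}\cdot\frac{1-\theta}{1+\theta}-1$$
sends $[\mu,1]$ onto $[-1,1]$, and
$$1<\chi(0)=1+\frac{4\mu}{1-\mu}\le1+\frac92\mu\le\cosh(3\sqrt\mu).$$
For $0\le j\le N$, choose $\theta_j\in[\mu,1]$ with $\chi(\theta_j)=\cos(j\pi/N)$. Let $\ell_j$ be the value at $\chi(0)$ of the $j$-th Lagrange polynomial for the nodes $\cos(j\pi/N)$. Its sign is $(-1)^j$, which is also the value of the Chebyshev polynomial $T_N$ at the $j$-th node. Hence
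$$S:=\sum_j|\ell_j|=T_N(\chi(0))\le\cosh(3N\sqrt\mu)\le e^{3N\sqrt\mu}.$$
Set $A_1=\operatorname{diag}(\theta_j)$ and $\eta_j=(|\ell_j|/S)^{1/2}$.

The function $R(\theta)(1+\theta)^{-N}$ is a polynomial of degree at most $N$ in $1/(1+\theta)$, and hence in $\chi(\theta)$. Interpolation and the Cauchy–Schwarz inequality give
$$1=\sum_j\ell_j\frac{R(\theta_j)}{(1+\theta_j)^N}\le S\sum_j\eta_j^2\frac{|R(\theta_j)|}{(1+\theta_j)^N}\le S\,|R(A_1)(I+A_1)^{-N}\eta|.\qquad\square$$

**Lemma 2.7.** *Let $f$ be given by (2.4), with $x_0=o$ and $d(o,p)\le D$. Suppose that $\mathbb R^m=E_1\oplus E_2$ orthogonally, where $\xi\in E_1$, $A=I$ on $E_2$, and $\dim E_2\ge N+1$. For every $(N,\Lambda)$-method with gradients there is an orthogonal matrix $U$ such that the output $(\hat z,\hat t)$ on $f\circ U$ satisfies*
$$|U\hat z-\xi|\ge|R(A)Q(A)^{-1}\xi|,\qquad Q(\theta)=\prod_{i=1}^N(1+\gamma_i\theta).$$
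*Here $R$ is a real polynomial with $\deg R\le N$ and $R(0)=1$, and $0\le\gamma_i\le2B\lambda_ie^{2B\mu\lambda_i}$, where the $\lambda_i$ are the steps used on $f\circ U$.*

*Proof.* Once $\gamma_1,\dots,\gamma_k$ are chosen, put $Q_k(\theta)=\prod_{i\le k}(1+\gamma_i\theta)$ and
$$K_k=\{Q_k(A)^{-1}AP(A)\xi:\ \deg P\le k-1\}\subset E_1,$$
with $Q_0=1$ and $K_0=\{0\}$. These subspaces increase with $k$.

We construct by induction subspaces $Y_k\subset\mathbb R^m$ and $Z_k\subset E_2$, with $\dim Z_k\le k$, and a linear isometry $U_k$ from $Y_k$ onto $K_k\oplus Z_k$. We require that the first $k$ questions and answers on $f\circ U$ be the same for all orthogonal extensions $U$ of $U_k$. Start with $Y_0=Z_0=\{0\}$.

Suppose this has been done for some $k<N$. Then the next question $((\bar z,\bar t),\lambda_{k+1})$ is determined. If $\bar z\in Y_k$, put $Z_{k+1}=Z_k$. Otherwise, extend $U_k$ by sending a unit vector of $Y_k+\mathbb R\bar z$ orthogonal to $Y_k$ to a unit vector of $E_2$ orthogonal to $Z_k$. Adjoin the latter vector to $Z_k$ to form $Z_{k+1}$. In both cases $U\bar z$ is now a fixed vector of $K_k\oplus Z_{k+1}$.

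Apply Lemma 2.5 to $f$ at $(U\bar z,\bar t)$. This defines $\gamma_{k+1}$ and
$$g=A(I+\gamma_{k+1}A)^{-1}(U\bar z-\xi).$$
The $E_1$-component of $U\bar z-\xi$ has the form $Q_k(A)^{-1}P(A)\xi$ with $\deg P\le k$. Hence $g\in K_{k+1}\oplus Z_{k+1}$. By Lemma 2.5, the $z$-components of the resolvent and of the gradient lie in this space too.

Extend the isometry so that its range is $K_{k+1}\oplus Z_{k+1}$, and call it $U_{k+1}$. The answer for $f\circ U$ is obtained from the answer for $f$ by applying $U^{-1}$ to the $z$-components. It is therefore the same for all extensions of $U_{k+1}$. This completes the induction.

After $N$ answers the output is determined. Since $\dim E_2\ge N+1$, one more extension ensures that $U\hat z\in K_N\oplus E_2$. The $E_1$-component of $\xi-U\hat z$ is then $R(A)Q_N(A)^{-1}\xi$, where $R(\theta)=Q_N(\theta)-\theta P(\theta)$ and $\deg P\le N-1$. □

## 3 Main Results

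**Theorem 3.1.** *Let $X$ be a Hadamard space, let $f$ be admissible, and let $\lambda_1,\dots,\lambda_N>0$ have sum $\Lambda$. The proximal point algorithm $x_n=J_{\lambda_n}x_{n-1}$ satisfies*
$$f(x_N)-\min f\le\frac{D^2}{4\Lambda}.$$
*No deterministic method has a better guarantee over all Hadamard spaces:*
$$\sup_{(X,x_0)}\operatorname{Err}(X,x_0)=\frac{D^2}{4\Lambda}.$$
*The supremum is unchanged if $X$ ranges only over finite metric trees.*

*Proof.* Put
$$h_n=d^2(x_n,p),\qquad f_n=f(x_n)-\min f,\qquad\sigma_n=\frac{d(x_{n-1},x_n)}{\lambda_n},\qquad\Lambda_n=\sum_{i\le n}\lambda_i.$$
By (2.1) with $z=p$, and with $z=x_{n-1}$ when $n\ge2$,
$$h_n+\lambda_n^2\sigma_n^2+2\lambda_nf_n\le h_{n-1},\qquad\lambda_n\sigma_n^2\le f_{n-1}-f_n.\tag{3.1}$$
By (2.1) and the triangle inequality, $f(x_n)-f(z)\le\sigma_nd(x_n,z)$ for all $z$. In particular $f_n\le\sigma_n\sqrt{h_n}$. For $n\ge2$ it also gives $f_{n-1}-f_n\le\sigma_{n-1}\lambda_n\sigma_n$, so $\sigma_n\le\sigma_{n-1}$ by (3.1).

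Add the first inequality of (3.1), $2\Lambda_{n-1}$ times the second, and $\Lambda_{n-1}^2\sigma_n^2\le\Lambda_{n-1}^2\sigma_{n-1}^2$. This shows that $h_n+2\Lambda_nf_n+\Lambda_n^2\sigma_n^2$ is nonincreasing. It is at most $D^2$ for $n=1$. Hence
$$4\Lambda f_N\le2\Lambda f_N+2\Lambda\sigma_N\sqrt{h_N}\le h_N+2\Lambda f_N+\Lambda^2\sigma_N^2\le D^2.$$

For the lower bound, let $X$ be the full binary tree with root $x_0$, depth $k>4N+2$ and edge length $\varepsilon=D/k$. Put $s=D/(2\Lambda)$ and consider the functions $s\,d(\cdot,p)$, where $p$ is a leaf. The resolvent $J_\lambda$ moves a point a distance $\lambda s$ toward $p$, stopping if it reaches $p$.

Given a method, we maintain a vertex $v$, initially the root, such that all leaves below $v$ give the same answers so far. For a question $(u,\lambda)$, choose a child $v'$ of $v$ whose subtree does not contain $u$. Then choose a vertex $v''$ lying $\lceil\lambda s/\varepsilon\rceil$ levels below $v'$. For every leaf $p$ below $v''$, the geodesic from $u$ to $p$ passes through $v'$ and $v''$, and $d(u,v'')\ge\lambda s$. So the resolvent and its function value do not depend on $p$. Replace $v$ by $v''$. The distance of $v$ from the root grows by at most $\lambda s+2\varepsilon$.

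After $N$ questions this distance is at most $D/2+2N\varepsilon<D-\varepsilon$. Choose a child of $v$ whose subtree does not contain the output, and a leaf $p$ in that subtree. The error is at least
$$s\Big(\frac D2-(2N+1)\varepsilon\Big)=\frac{D^2}{4\Lambda}\Big(1-\frac{4N+2}k\Big).$$
Letting $k\to\infty$ proves the theorem. □

When curvature is bounded below, extrapolation improves the rate. No assumption on the boundedness of the iterates is needed.

**Theorem 3.2.** *Let $X$ be a Hadamard manifold with sectional curvature at least $-\kappa^2$, where $\kappa\ge0$. Let $f$ be admissible, $\lambda>0$ and $\omega=6+4\kappa D$. Define*
$$\begin{cases}x_1=J_\lambda x_0,\\[2pt] \beta_n=\dfrac{n-1}{n+\omega},\\[6pt] y_n=\exp_{x_n}\big(-\beta_n\exp_{x_n}^{-1}x_{n-1}\big),\\[2pt] x_{n+1}=J_\lambda y_n\qquad(n\ge1).\end{cases}\tag{3.2}$$
*Then all iterates lie within distance $2D$ of $p$, and for all $n\ge1$,*
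$$f(x_n)-\min f\le\frac{\omega D^2}{\lambda n(n-1+2\omega)}.$$

*Proof.* Put $h_n=d^2(x_n,p)$, $\delta_n=d(x_n,x_{n-1})$, $F_n=2\lambda(f(x_n)-\min f)$ and $W_n=\frac12n(n-1+2\omega)$. For $n\ge1$ define
$$\mathcal E_n=\omega h_n+(n-1)(h_n-h_{n-1})+W_{n-1}\delta_n^2+W_nF_n.$$
Let $u=(n-1)\delta_n$. Since $h_{n-1}\le(\sqrt{h_n}+\delta_n)^2$ and $W_{n-1}-(n-1)\ge\frac12(n-1)^2$, we have
$$\mathcal E_n-W_nF_n\ge\omega h_n-2u\sqrt{h_n}+\frac{u^2}2\ge(\omega-4)h_n+\frac{u^2}4.\tag{3.3}$$
Thus the rate follows once we prove $\mathcal E_n\le\omega D^2$. By (2.1), $\mathcal E_1=\omega(h_1+F_1)\le\omega D^2$.

Assume the bound up to index $n$. By (3.3), the Cauchy–Schwarz inequality and $\omega\ge6$,
$$d(p,x_n)+d(x_n,y_n)\le\sqrt{h_n}+\frac u\omega\le D\Big(\frac\omega{\omega-4}+\frac4\omega\Big)^{1/2}<2D.$$
Also $d(p,x_{n-1})\le2D$, by the same estimate at the preceding index or by $d(p,x_0)\le D$. Balls are convex, so the geodesic $c$ with $c(-1)=x_{n-1}$, $c(0)=x_n$ and $c(\beta_n)=y_n$ stays within distance $2D$ of $p$.

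Put $\rho=1+2\kappa D$. By Lemma 2.3, $d^2(c(r),p)-\rho\delta_n^2r^2$ is concave on $[-1,\beta_n]$. Hence
$$d^2(y_n,p)\le h_n+\beta_n(h_n-h_{n-1})+\rho\beta_n(1+\beta_n)\delta_n^2.$$
Applying (2.1) with $z=p$ and with $z=x_n$, we get
$$\begin{aligned}(n+\omega)(h_{n+1}-h_n+F_{n+1})&\le(n-1)(h_n-h_{n-1})+2\rho(n-1)\delta_n^2,\\ \delta_{n+1}^2+F_{n+1}&\le\beta_n^2\delta_n^2+F_n.\end{aligned}$$
Add the first inequality to $W_n$ times the second. Since $W_{n+1}=W_n+n+\omega$, this gives
$$\mathcal E_{n+1}-\mathcal E_n\le\big(W_n\beta_n^2+2\rho(n-1)-W_{n-1}\big)\delta_n^2.$$
As $W_n\le\frac12(n+\omega)^2$, the bracket is at most $\frac12(n-1)(1+4\rho-2\omega)\le0$. This completes the induction. □

The following theorem shows that the dependence on curvature in Theorem 3.2 is unavoidable.

**Theorem 3.3.** *Let $X$ be a real hyperbolic space of curvature $-\kappa^2$, $\kappa>0$, and dimension at least $2N+3$. Let $x_0\in X$, $\zeta=1+\kappa D$ and $M=\max\{N,\zeta/8\}$. Suppose that $B>0$ and $\Lambda\ge0$ satisfy $2B\Lambda\le M$. Then for every $(N,\Lambda)$-method with gradients there is a smooth admissible function $f$, with $0\le\operatorname{Hess}f\le5B$, on which the output satisfies*
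$$f(\hat x)-\min f\ge2^{-14}\,\frac{\zeta BD^2}{M^2}.$$

*Proof.* Multiplying distances by $\kappa$ and functions by $\kappa^2$ preserves resolvents and Hessian bounds. Hyperbolic space is also homogeneous. We may therefore assume that $\kappa=1$, $X=\mathbb H^{m+1}$ with $m\ge2N+2$, and $x_0=o$.

Put
$$\sqrt\mu=\frac{\zeta}{32M}\le\frac14,$$
and take $A_1,\eta$ from Lemma 2.6. Split $\mathbb R^m=E_1\oplus E_2$ with $E_1=\mathbb R^{N+1}$. Define $f$ by (2.4) with
$$A=A_1\oplus I,\qquad\xi=\frac D2\eta,\qquad t_*=\frac D2.$$
The coordinate path from $o$ to $(\xi,0)$ and then to $p=(\xi,t_*)$ has length $D$. By Lemma 2.4, every function $f\circ U$ is admissible, has minimum $0$, and satisfies the Hessian bounds.

Take $U,R,Q$ from Lemma 2.7. For $\theta\ge0$, the bound on $\gamma_i$, the condition $2B\Lambda\le M$ and the arithmetic–geometric mean inequality give
$$Q(\theta)\le e^{2B\mu\Lambda}\prod_{i=1}^N(1+2B\lambda_i\theta)\le e^{\mu M}\Big(1+\frac MN\theta\Big)^N\le e^{\mu M+M-N}(1+\theta)^N.$$
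In the last step we used $M\ge N$ and $(M/N)^N\le e^{M-N}$. Since $A$ is diagonal, Lemmas 2.6 and 2.7 yield
$$|U\hat z-\xi|\ge\frac D2\exp\big(-(M-N)-\mu M-3N\sqrt\mu\big).$$
We have $M-N\le\zeta/8$ and $\mu M+3N\sqrt\mu\le4M\sqrt\mu=\zeta/8$. Therefore
$$e^{2t_*}|U\hat z-\xi|^2\ge\frac{D^2}4e^{D-\zeta/2}=\frac{D^2}4e^{(D-1)/2}\ge\frac{D^2}8e^{D/8}.$$
The number $\nu=D^2/(8\zeta)$ is at most both $D^2/8$ and $D/8$. So the right side is at least $\nu e^\nu\ge e^\nu-1$. By part (2) of Lemma 2.4,
$$(f\circ U)(\hat x)\ge\frac{B\mu}2\cdot\frac{D^2}{8\zeta}=2^{-14}\frac{\zeta BD^2}{M^2}.$$
Thus $f\circ U$ is the required function. □

**Corollary 3.4.** *Let $\kappa,\Lambda>0$. Every Hadamard manifold $X$ with sectional curvature at least $-\kappa^2$ satisfies*
$$\operatorname{Err}(X,x_0)\le6\,\frac{D^2}\Lambda\min\Big\{1,\frac{1+\kappa D}N\Big\}.$$
*If $X$ is a real hyperbolic space of curvature $-\kappa^2$ and dimension at least $2N+3$, then*
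$$\operatorname{Err}(X,x_0)\ge2^{-15}\,\frac{D^2}\Lambda\min\Big\{1,\frac{1+\kappa D}N\Big\}.$$

*Proof.* For the upper bound, use Theorem 3.2 with $\lambda=\Lambda/N$, and note that $\omega/(N-1+2\omega)\le\min\{1/2,6\zeta/N\}$. For the lower bound, use Theorem 3.3 with $B=M/(2\Lambda)$, and note that $\zeta/M=\min\{8,\zeta/N\}$. □

The upper bound uses equal steps, while the lower bound allows adaptive ones. Suppose, then, that all steps are at most $\lambda$ and that $\varepsilon<2^{-15}D^2/\lambda$. In the worst case over these manifolds, with no bound on dimension, the number of calls that a deterministic method needs for error $\varepsilon$ is of order
$$\min\Big\{\frac{D^2}{\lambda\varepsilon},\ \sqrt{\frac{\zeta D^2}{\lambda\varepsilon}}\Big\}.$$

**Corollary 3.5.** *Let $X$ be as in Theorem 3.3, let $N\ge\zeta$, and let $L>0$. For every deterministic method that evaluates the function and its gradient at $N$ points, there is a smooth admissible function $f$ with $0\le\operatorname{Hess}f\le L$ such that*
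$$f(\hat x)-\min f\ge2^{-17}\,\frac{\zeta LD^2}{N^2}.$$

*Proof.* Apply Theorem 3.3 with $\Lambda=0$ and $B=L/5$. In this case $M=N$. □

**Remark 3.6.** The Mann–Halpern, Halpern–Mann and Ishikawa schemes of [19] form only convex combinations between resolvent calls. With anchor $x_0$, they cannot improve on $D^2/(4\Lambda)$ even on the real line. To see this, take $x_0=0$ and $f(x)=s|x-D|$ with $s=D/(2\Lambda)$. A call with step $\lambda$ raises the largest point constructed so far by at most $s\lambda$, and a convex combination does not raise it. Every point therefore stays at or below $D/2$. The gain in (3.2) comes from extending geodesics beyond the known points.

**Remark 3.7.** The lower bounds above concern deterministic methods, and those in hyperbolic space require the dimension to grow with $N$. Randomized methods, the limit $N\to\infty$ in fixed dimension, and the best constants in Corollary 3.4 are not settled here.
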